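# Free Entry Can Leave Spectrum Idle: Leasing and Pricing against a Low-Cost Incumbent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies free entry in the spectrum leasing and pricing game of Duan, Huang and Shou, a capacity-then-price game with proportional rationing. An incumbent leases at unit cost $C_0>0$, and many entrants lease at cost $C\ge C_0$. Demand has increasing elasticity and is inelastic at price $C$. When entrants are individually small, we show that all subgame-perfect equilibria converge to one closed-form outcome. This outcome is competitive if $C_0=C$. If $C_0<C$, prices remain dispersed above $C$, and leased spectrum remains idle. Cheaper spectrum for the incumbent lowers every user's expected payoff, and a moderate cost advantage also lowers total welfare. The idle share of leased spectrum can approach one half. For $C_0<C$, we also let every operator lease any number of narrow channels. The same outcome is then still a limit of exact equilibria, and idle spectrum persists along every sequence of equilibria.

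## I. Introduction

Dynamic leasing is meant to put unused spectrum to work. It also makes entry easy, because a secondary operator needs neither a license nor a network. One therefore expects competition to push the retail price down to the entrants' leasing cost. An operator with cheaper spectrum should then earn a rent without harming anyone.

Duan, Huang and Shou [1] model this market as a three-stage game in which operators lease, operators set prices, and users buy. They solve the duopoly after restricting the total lease to the region where a positive pure price equilibrium exists. In that region the price never falls below the revenue-maximizing price $p_m$. If spectrum costs less than $p_m$, entry takes the market outside that region, where prices are random.

We ask *what free entry delivers when spectrum is cheap and operators' costs differ*. We keep the users and the rationing rule of [1], remove the restriction on the total lease, and let one incumbent with cost $C_0$ face $n$ entrants with cost $C$. We assume $0<C_0\le C<p_m$ and increasing demand elasticity. Both rate models of [1] have increasing elasticity.

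The main results are as follows.

- *Closed-form limit.* When entrants are individually small, all equilibria converge to one explicit outcome, even if leases and prices are both mixed (Theorems 1 and 2).
- *Persistence without size limits.* Let $C_0<C$, and let every operator lease any number of narrow channels. Some exact equilibria converge to the same outcome, and no sequence of equilibria has vanishing idle spectrum (Theorems 3 and 4).
- *Harm to users.* In the limit outcome, every user's expected payoff falls when the incumbent's cost falls. At high SNR the loss has supremum 25% (Theorem 5).
- *Welfare and waste.* In the limit outcome, a cost advantage lowers total welfare exactly when $C^2/p_m<C_0<C$. The idle share of leased spectrum has supremum $1/2$ (Theorem 6).

Section II gives the model, and Section III solves it by backward induction. Section IV summarizes the equilibrium. Section V removes the limit on entrants' size, Section VI measures the effect of the cost advantage, and Section VII concludes. The longer proofs are in the Appendix.

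### A. Related Work

Kreps and Scheinkman [2] obtain the Cournot outcome from capacity-then-price competition under efficient rationing. Davidson and Deneckere [3] show that this can fail in a duopoly under proportional rationing. Madden [4] and Lepore [5] give conditions that restore it.

The closest large-market result is due to Allen and Hellwig [6]. With proportional rationing and exogenous capacities, they show that prices converge in distribution to competitive prices as all firms become small. Here capacities are chosen, and one firm chooses to stay large. Foundations for the dominant-firm model [7], [8] have no investment stage, and the analysis of large and small sellers in [9] assumes efficient rationing.

Cournot markets approach the competitive outcome under free entry [10]. In a broad class of aggregative games with free entry, a change in an inframarginal firm's cost leaves consumers unaffected [11]. Neither conclusion carries over to our game. Other known sources of inefficiency work differently: cost reductions at inefficient Cournot firms [12], unobserved inventories [13], and congestion in unlicensed bands [14].

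We use two earlier ideas. Gelman and Salop [15] observe that a large seller may accommodate a capacity-limited rival. In Prescott [16] and Dana [17], competitive sellers equalize price times the probability of sale. Their sales risk comes from exogenous demand shocks, whereas ours comes from the incumbent's pricing. The arguments for Proposition 1 are standard in the Bertrand–Edgeworth literature.

## II. Network Model

Operator $0$ is the *incumbent*, and operators $1,\dots,n$ are *entrants*. In Stage I they simultaneously lease bandwidths $B_i$. In Stage II they observe all leases and simultaneously announce prices $p_i\ge0$. In Stage III each user buys from one operator. Profit is revenue minus leasing cost.

There is a continuum of users, whose wireless characteristics $g$ aggregate to $G$. At price $p$, a user buys $(g/G)D(p)$ and obtains the payoff $(g/G)W(p)$, where $W(p)=\int_p^\infty D$.

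**Assumption 1.** $D$ is positive and continuously differentiable on $(0,\infty)$. Its elasticity $\varepsilon(p)=-pD'(p)/D(p)$ is positive and strictly increasing, and equals $1$ at a price $p_m$. The costs satisfy $0<C_0\le C<p_m$.

This assumption holds throughout. Both rate models of [1] meet its conditions on $D$.

- *High SNR.* The rate $w\ln(g/w)$ gives $D(p)=Ge^{-1-p}$, $\varepsilon(p)=p$ and $p_m=1$.
- *General SNR.* The rate $w\ln(1+g/w)$ gives $D=G/H$, where $p=\ln(1+H)-H/(1+H)$. With $s=H/(1+H)$, we get $\varepsilon=p/s^2=\sum_{j\ge0}s^j/(j+2)$, which increases from $1/2$ to $\infty$.

The revenue $R(p)=pD(p)$ rises strictly from $0$ to $R_m=R(p_m)$ and then falls strictly to $0$. Also $W(0)<\infty$. We write $D(0)=D(0+)$, which may be infinite. The inverse demand is $P$, with $P(0)=\infty$ and $P(L)=0$ for $L\ge D(0)$.

**Table I. Key notations**

| Notation | Meaning |
|---|---|
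| $M=\sum_{j\ge1}B_j$ | Entrants' total lease |
| $L=B_0+M$ | Total lease |
| $x_i(p)=B_i/D(p)$ | Share of users that operator $i$ can serve at price $p$ |
| $y_i$ | Share of users that operator $i$ serves |
| $V_i$ | Expected revenue of operator $i$ in Stage II |
| $v_i=V_i/B_i$ | Its expected revenue per leased unit |
| $N(p)$ | Probability that a user pays more than $p$ |

Let $\delta_n\to0$ be a channel width. We consider two versions of Stage I.

**Game 1 (Small entrants).** The incumbent's lease set is $[0,\infty)$ or $\{0,\delta_n,2\delta_n,\dots\}$. The entrants' lease set is a closed subset of $[0,\eta_n]$ containing both endpoints, where $\eta_n\to0$ and $n\eta_n\to\infty$.

**Game 2 (Unrestricted entrants).** Every operator's lease set is $\{0,\delta_n,2\delta_n,\dots\}$, where $n\delta_n\to\infty$.

An *equilibrium* is a subgame-perfect equilibrium, with independent mixing allowed in Stages I and II. Limits are taken as $n\to\infty$.

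## III. Backward Induction of the Three-Stage Game

### A. Spectrum Allocation in Stage III

Users arrive in random order and buy from the cheapest operator that has bandwidth left. Define the *coverage* at price $p$ by
$$S(p)=\sum_i x_i(p_i)\mathbf 1\{p_i\le p\},$$
and let $S_{-i}$ omit operator $i$. The shares served satisfy
$$0\le y_i\le x_i(p_i),\qquad \sum_{i:\,p_i\le p}y_i=\min\{1,S(p)\}\quad\text{for all }p. \tag{1}$$
Ties are split by any measurable, anonymous rule consistent with (1). Operator $i$ sells $y_iD(p_i)$ and collects $y_iR(p_i)$. For two operators, this includes the realized demands of [1].

### B. Operators' Pricing Competition in Stage II

Operators with zero lease are ignored in this stage.

**Proposition 1.** *For any leases with $L>0$, the pricing game has a mixed equilibrium. Every equilibrium has the following properties.*

*(a) $v_i\ge P(L)$, and operator $i$ never charges less than $v_i$.*

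*(b) If $B_j\le B_i$, then $v_j\ge v_i$.*

*(c) Revenues are either all zero or all positive. If they are positive, no price exceeds $\max\{p_m,P(L)\}$, and some operator $i$ satisfies $\sum_{j\ne i}B_j/D(v_j)<1$.*

The proof is in Appendix A. By (a), total coverage is at least $1$, so every user is served. Leases above $R_m/C_0$ lose money. Hence, when leases are whole numbers of channels, Proposition 1 and Nash's theorem [18] give an equilibrium of the entire game.

Let $\bar\varepsilon=\min\{1,\varepsilon\}$, and define
$$\theta(p)=p\int_p^\infty\frac{\bar\varepsilon(q)}{q^2}\,dq=\int_1^\infty\frac{\bar\varepsilon(pt)}{t^2}\,dt. \tag{2}$$
This function is positive and nondecreasing, and it equals $1$ exactly when $p\ge p_m$. It satisfies $p\theta'=\theta-\bar\varepsilon$. For $(B,M)\ne(0,0)$, define the *floor price*
$$a=a(B,M)=\inf\big\{p>0:\ M+\theta(p)\min\{B,D(p)\}\ge D(p)\big\}. \tag{3}$$
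Put $V(B,M)=a\min\{B,D(a)\}$ and $V(0,0)=0$.

**Theorem 1.** *Consider lease profiles with $(B_0^n,M^n)\to(B,M)\ne(0,0)$ in which the largest entrant lease tends to zero. Take any pricing equilibria.*

*If $M<D(0)$, the incumbent's revenue tends to $V=V(B,M)$, the entrants' total revenue tends to $aM$, and $\liminf\min_{j\ge1}v_j\ge a$. In addition:*

- *Low Investment Regime ($B+M\le D(p_m)$): all prices tend to $a=P(B+M)$.*
- *Medium Investment Regime ($B+M>D(p_m)$ and $M<D(0)$): in the limit, users pay prices in $[a,p_m]$, and*
$$N(p)\to\frac ap\cdot\frac{V}{R(p)},\qquad a<p<p_m. \tag{4}$$
*If $B>0$, the incumbent's limiting price distribution is supported on $[a,p_m]$, where it satisfies $\Pr(p_0\ge p)=a/p$.*
- *High Investment Regime ($M\ge D(0)$): the entrants' total revenue tends to zero.*

The proof is in Appendix B. Equation (3) is a market-clearing condition in which the incumbent's bandwidth has weight $\theta$. The incumbent can wait for the entrants to sell out and charge the remaining users a high price. Its bandwidth therefore depresses the floor price less than theirs does.

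### C. Operators' Leasing Strategies in Stage I

Define
$$B^*=\frac{(C-C_0)\,\varepsilon(C)}{(C-C_0)\,\varepsilon(C)+C_0\,\theta(C)}\,D(C),\qquad M^*=D(C)-\theta(C)B^*. \tag{5}$$

**Theorem 2.** *Along every sequence of equilibria of Game 1, $(B_0,M)\to(B^*,M^*)$ in probability. The entrants' total expected profit tends to zero, and the incumbent's tends to $(C-C_0)B^*$. The price paid by a user converges in distribution to a law on $[C,p_m]$ with*
$$N(p)=\frac{C^2B^*}{pR(p)},\qquad C<p<p_m. \tag{6}$$

The proof is in Appendix C. Entry sets the *lowest* price equal to $C$. If $C_0=C$, then $B^*=0$ and every user pays that price. If $C_0<C$, the incumbent stays large and a positive share of users pay more.

## IV. Equilibrium Summary

The limiting bandwidth in use is $D(C)-\int_C^{p_m}N|D'|\,dp=D(C)-\psi B^*$, where
$$\psi=C^2\int_C^{p_m}\varepsilon(p)p^{-3}\,dp.$$
Expectations converge because $L$ has bounded second moment and, with probability tending to one, all prices exceed $C-o(1)$.

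**Table II. The limit outcome**

| | $C_0=C$ | $C_0<C$ |
|---|---|---|
| Bandwidth leased, $L^*$ | $D(C)$ | $D(C)+(1-\theta(C))B^*$ |
| Bandwidth used, $Q^*$ | $D(C)$ | $D(C)-\psi B^*$ |
| Prices paid | $C$ | All of $[C,p_m]$ |
| Users' total payment | $CD(C)$ | $CL^*$ |

At high SNR these quantities are elementary:
$$\theta(C)=C(1-\ln C),\qquad \psi=C(1-C),\qquad \frac{B^*}{D(C)}=\frac{C-C_0}{C-C_0\ln C}.$$

**Observation 1.** *A cost advantage raises the bandwidth leased and lowers the bandwidth used.*

Some entrants charge more than $C$ and sell only when the incumbent charges still more. Entry continues until the cost of unsold bandwidth absorbs their markup.

**Observation 2.** *As in [1], leases are linear in $G$ and prices do not depend on $G$. When $C_0<C$, however, users no longer share one price or one SNR.*

Indeed, a user who pays $p$ has SNR $G/D(p)$.

## V. Equilibrium Analysis with Unrestricted Entrants

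Game 1 requires entrants to be small. There are also equilibria in which they choose to be small.

**Theorem 3.** *Let $C_0<C$. For all large $n$, Game 2 has an equilibrium in which each entrant leases at most one channel. These equilibria converge to the outcome of Theorem 2.*

The proof is in Appendix D. It needs more than Theorem 1, because one extra channel changes prices by only $O(\delta_n)$, and a large deviation creates a second large operator.

We do not prove that every equilibrium of Game 2 has this limit. The failure of market clearing, however, holds for all of them.

**Theorem 4.** *Let $C_0<C$. Along every sequence of equilibria of Game 2, the expected idle bandwidth has a positive limit inferior.*

The proof is in Appendix E.

## VI. Impact of the Incumbent's Cost Advantage

We compare the limit outcome with the competitive outcome, in which every user pays $C$. The latter is the limit of Game 1 when $C_0=C$.

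### A. Impact on the Users' Payoffs

**Theorem 5.** *In the limit outcome, a user with characteristic $g$ has expected payoff*
$$\frac gG\Big[W(C)-CB^*\Big(1-\frac C{p_m}\Big)\Big].$$
*This payoff is strictly increasing in $C_0$. At high SNR, the relative loss is below $25\%$, and its supremum over costs is $25\%$.*

*Proof.* By (6), the aggregate loss is
$$\int_C^{p_m}N(p)D(p)\,dp=C^2B^*\int_C^{p_m}p^{-2}dp=CB^*(1-C/p_m).$$
By (5), $B^*$ is strictly decreasing in $C_0$, is less than $D(C)$, and tends to $D(C)$ as $C_0\to0$. At high SNR we have $W=D$, so the relative loss is $C(1-C)B^*/D(C)<1/4$. The bound is approached at $C=1/2$ as $C_0\to0$. ∎

### B. Impact on Welfare and Spectrum Utilization

Welfare is the users' total payoff plus the operators' total profit.

**Theorem 6.** *In the limit outcome, welfare equals*
$$W(C)+B^*\big(C^2/p_m-C_0\big).$$
*It is below the competitive level exactly when $C^2/p_m<C_0<C$. The idle share $1-Q^*/L^*$ is below $1/2$. For every $D$ in Assumption 1, its supremum over costs is $1/2$.*

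*Proof.* Adding the profit $(C-C_0)B^*$ to the users' total payoff gives the formula. Next,
$$2\psi\le\int_1^\infty 2t^{-3}\,\bar\varepsilon(Ct)\,dt\le\theta(C),$$
because $\bar\varepsilon$ is nondecreasing and the density $t^{-2}$ stochastically dominates $2t^{-3}$. Therefore
$$2Q^*-L^*=(D(C)-B^*)+(\theta(C)-2\psi)B^*>0.$$
Let $C_0\to0$ and then $C\to0$. Then $B^*/D(C)\to1$, while $\theta(C)$ and $2\psi$ both tend to $\varepsilon(0+)$. Hence $Q^*/L^*\to1/2$. ∎

For example, take high SNR and $C=0.5$. Lowering $C_0$ from $0.5$ to $0.3$ reduces users' payoffs by 7.1% and welfare by 1.4%. It leaves 10.9% of the leased spectrum idle.

## VII. Conclusion and Future Work

Under Assumption 1 and proportional rationing, one operator with a cost advantage prevents free entry from clearing the spectrum market. With small entrants the limit is unique and explicit. In that limit, cheaper spectrum for the incumbent raises users' prices and increases idle bandwidth.

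Two questions remain open. The first is whether Game 2 has other limits, sustained by large entrants and by the choice among pricing equilibria. The second is what replaces (3) when several operators have a cost advantage.

## Appendix

### A. Proof of Proposition 1

Define
$$u_i(p)=R(p)\,\mathbb E\min\{x_i(p),(1-S_{-i}(p^-))^+\},$$
and define $\underline u_i$ in the same way with $S_{-i}(p)$. By (1), the revenue from price $p$ lies between $\underline u_i(p)$ and $u_i(p)$. The function $u_i$ is upper semicontinuous and is the left limit of $\underline u_i$. Thus, in equilibrium,
$$u_i(p)\le V_i\text{ for all }p,\quad\text{with equality on the support of }p_i. \tag{7}$$

*Existence.* Restrict prices to $[0,\hat p]$, where $\hat p>p_m$ and $x_i(\hat p)\ge1$ for all $i$. A compact game with bounded measurable payoffs has a mixed equilibrium if the sum of payoffs is upper semicontinuous and the mixed extension is payoff secure [19, Proposition 5.1 and Corollary 5.2].

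Total revenue is continuous in prices by (1). Payoff security holds because $\sup\underline u_i=\sup u_i$ and $\underline u_i(p)$ is lower semicontinuous in the rivals' strategies. Since $u_i$ is nonincreasing beyond $\hat p$, the restriction does not bind.

*(a)* If $p=P(L)>0$, then $S_{-i}(p^-)\le1-x_i(p)$, so $u_i(p)=pB_i$. The second claim follows from $u_i(p)\le pB_i$.

*(b)* Let $q$ be the lowest support point of operator $i$. Then $S_{-j}(q^-)\le S_{-i}(q^-)$ almost surely. Hence $u_j(q)\ge(B_j/B_i)u_i(q)$, and (7) applies.

*(c)* If $V_j=0$, then $S_{-j}(p^-)\ge1$ almost surely for every $p>0$. All users then pay zero.

Now suppose all revenues are positive. Supports are bounded because $R(\infty)=0$. Let $\bar p$ be the highest support point. If $\bar p=P(L)$, the claims are immediate, so assume $\bar p>P(L)$.

Let $J$ be the set of operators with an atom at $\bar p$, and suppose $|J|\ge2$. Put $\rho=(1-\sum_{j\notin J}x_j(p_j))^+$. On the event that all members of $J$ charge $\bar p$, (7) forces $y_i=\min\{x_i(\bar p),\rho\}$ almost surely for each $i\in J$. Total coverage exceeds $1$ on this event. If $\rho>0$, these shares therefore sum to more than $\rho$, contrary to (1). Hence $\rho=0$ almost surely, and the members of $J$ earn zero. This is a contradiction.

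So some operator $i$ has $\bar p$ in its support while no rival has an atom there. With $\rho_i=(1-\sum_{j\ne i}x_j(p_j))^+$, we get
$$0<V_i\le R(\bar p)\,\mathbb E\rho_i.$$
Together with (a), this gives $\sum_{j\ne i}B_j/D(v_j)<1$.

Let $q=\max\{p_m,P(L)\}$. By (a), $\rho_i\le x_i(q)$, so $V_i\ge R(q)\mathbb E\rho_i$. Thus $R(\bar p)\ge R(q)$, which implies $\bar p\le q$. ∎

### B. Proof of Theorem 1

The low regime follows from Proposition 1(a) and (c). In the other regimes, for large $n$, either all revenues are zero or all prices are at most $p_m$.

Consider first the high regime, or the medium regime with $B=0$. Whenever revenues are positive, Proposition 1 gives
$$v_j\ge P(M)-o(1),\qquad \sum_{j\ge1}B_j/D(v_j)\le1+o(1).$$
Since $M/D(P(M))\ge1$ and $1/D$ is strictly increasing, the lease-weighted distribution of the $v_j$ converges to the point $P(M)$. The entrants' revenue thus tends to $MP(M)$.

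In the medium regime with $B=0$, we have $a=P(M)$. All prices lie in $[a-o(1),p_m]$, and total revenue tends to $R(a)$. Users' prices therefore converge to $a$.

It remains to treat the medium regime with $B>0$.

*Step 1: limits.* Pass to a subsequence along which $V_0\to\pi$, the incumbent's price distribution converges to $F$, and $\sum_{j\ge1}B_j\operatorname{Law}(p_j)$ converges to a measure $\mu$. The incumbent can charge a price with $D(p)>M$, so $\pi>0$. Put
$$X(p)=\int_{[0,p]}\frac{d\mu}{D}.$$

The entrants' coverage has variance at most $M^n\max_{j\ge1}B_j/D(p_m)^2$, which tends to zero. Thus, if $p_n\to p$, then $S_{-0}(p_n^-)$ lies in $[X(p^-)-o(1),X(p)+o(1)]$ with probability tending to one. Deleting one entrant does not affect this statement. From (7),
$$R(p)\min\{B/D(p),1-X(p)\}\le\pi\quad\text{for all }p>0, \tag{8}$$
$$R(p)\min\{B/D(p),1-X(p^-)\}\ge\pi\quad\text{for }p\in\operatorname{supp}F. \tag{9}$$

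*Step 2: the floor.* Let $\alpha=\min\operatorname{supp}F>0$ and $b=\sup_p p(1-F(p))\ge\alpha$.

If $F(p)<1$, then (9) at a higher support point gives $X(p)<1$. An entrant charging $p$ then sells out whenever $p_0>p$, except with vanishing probability. Hence $\liminf\min_{j\ge1}v_j\ge b$, and $\mu$ is supported in $[b,p_m]$. In particular $X(\alpha^-)=0$, so (8) and (9) give
$$\pi=\alpha\min\{B,D(\alpha)\}.$$

If $\alpha=p_m$, the bound $\pi+p_mM\le R_m$ forces $M=0$. Then $a=p_m$, and all claims hold. Assume from now on that $\alpha<p_m$.

*Step 3: entrants' prices.* Put $X^*(p)=1-\pi/R(p)$. For $p>\alpha$ we have $pB>\pi$. So (8) and right continuity give
$$X\ge X^*\quad\text{on }[\alpha,p_m]. \tag{10}$$
Since $X^*>0$ above $\alpha$, the support of $\mu$ contains $\alpha$. Hence $b=\alpha$.

Also $X(p^-)+B/D(\alpha)>1$ for $p>\alpha$. In the limit, an entrant charging $p$ therefore sells nothing when the incumbent is cheaper. If entrants $j_n$ have support points tending to $p\ge\alpha$, it follows that
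$$\limsup v_{j_n}\le p(1-F(p^-))\le\alpha.$$
At $p=\alpha$ this follows directly from Proposition 1(a). Combining it with Step 2, we get $v_j\to\alpha$ uniformly over entrants, and
$$1-F(p^-)=\alpha/p\quad\text{on }\operatorname{supp}\mu. \tag{11}$$

*Step 4: counting users.* Indifference gives $\mathbb Ey_i=V_i\,\mathbb E[1/R(p_i)]$, and these shares sum to $1$. Take limits, and use (11) and Fubini's theorem:
$$1\ge\int\frac\pi R\,dF+\int\frac\alpha R\,d\mu=\int\frac\pi R\,dF+\int(1-F(p^-))\,dX(p)=\int\Big(\frac\pi R+X\Big)dF.$$
By (10), $X=X^*$ holds $F$-almost everywhere.

Suppose $X(p)>X^*(p)$ for some $p\in[\alpha,p_m]$. Let $q$ be the largest point of $\operatorname{supp}\mu$ not exceeding $p$. Then $X(q)=X(p)>X^*(q)$, so $F$ has no mass on some interval $[q,q+\tau]$ with $\tau>0$. By (11),
$$(q+\tau)(1-F(q+\tau))=(q+\tau)\alpha/q>b,$$
a contradiction. Hence $X=X^*$ on $[\alpha,p_m]$, and (11) holds on this whole interval.

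*Step 5: identification.* Using $R'=D(1-\varepsilon)$,
$$M=\int D\,dX=D(\alpha)-\frac\pi\alpha+\pi\int_\alpha^{p_m}\frac{1-\varepsilon(p)}{p^2}dp=D(\alpha)-\theta(\alpha)\frac\pi\alpha. \tag{12}$$
Here $M>0$, so $M/D+\theta\min\{B/D,1\}$ is strictly increasing. Thus $\alpha=a$ and $\pi=V$.

Finally, for $a<p<p_m$, we have $N(p)=\mathbb E(1-S(p))^+\to(1-F(p))(1-X(p))$, which is (4). The limit does not depend on the subsequence. ∎

### C. Proof of Theorem 2

*The incumbent's limiting problem.* Fix $M<D(0)$, and maximize $V(B,M)-C_0B$ over $B\ge0$.

Let $\underline a\in(0,p_m]$ be the smallest root of $M/D+\theta=1$. It exists because $\theta(0+)=\varepsilon(0+)<1$, and $\varepsilon(0+)=0$ when $D(0)<\infty$. Revenue is constant for $B\ge D(\underline a)$, so larger leases are not optimal. The remaining leases are parametrized bijectively by
$$B=\frac{D(a)-M}{\theta(a)},\qquad \underline a\le a\le P(M),$$
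and the profit is $(a-C_0)B$.

If $P(M)\le C_0$, the unique optimum is $B=0$. Otherwise, where the profit is positive, its derivative in $a$ has the sign of $C_0-\phi(a)$, with
$$\phi(a)=\Big(1-\frac{C_0}a\Big)\frac a{\theta(a)}\Big[\varepsilon(a)\Big(\frac{D(a)}B-1\Big)+(\varepsilon(a)-1)^+\Big]. \tag{13}$$
By (2), $a/\theta(a)$ is increasing. Also $D/B=\theta D/(D-M)$ is nondecreasing and at least $1$. So $\phi$ increases strictly from zero at $\max\{C_0,\underline a\}$. The profit vanishes as $a\to P(M)$. The optimum is therefore unique and positive, and it satisfies $\phi(a)=C_0$.

*Convergence of leases.* Entrants can earn zero by leasing nothing, so $C\,\mathbb EM^n\le R_m$. Independence gives $\operatorname{Var}M^n\le\eta_n\mathbb EM^n\to0$. Along a subsequence, $M^n$ therefore converges in mean square to a constant $M$.

Theorem 1 applies to arbitrary sequences of profiles and equilibria. Its conclusions are thus uniform over shrinking neighborhoods of a limit profile. If $M\ge D(0)$, the entrants' revenue would vanish while their cost would not. Hence $M<D(0)$.

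For any leases $B^n\to B$, the incumbent's expected profit tends to $V(B,M)-C_0B$. At $(0,0)$ this follows from $\sup_p\min\{pB^n,R(p)\}\to0$. Its best responses are bounded, so all of them converge to the unique optimum $B$ found above. In particular $(B,M)\ne(0,0)$. Let $a=a(B,M)$.

*Free entry.* Some entrant earns at most $R_m/n$. By leasing $\eta_n$, it could earn at least $\eta_n(a-C-o(1))$. Since $n\eta_n\to\infty$, we get $a\le C<p_m$, and hence $M>0$. The entrants' total profit tends to $(a-C)M$ and is nonnegative. So $a=C$.

If $C_0<C$, then $P(M)\ge C>C_0$, and the equation $\phi(C)=C_0$ gives $B=B^*$.

If $C_0=C$, the optimal profit is zero. A positive $B$ would imply $P(M)>C_0$ and hence a positive optimal profit. So $B=0=B^*$.

In both cases (3) gives $M=M^*$. Theorem 1 supplies the remaining claims. ∎

### D. Proof of Theorem 3

Here $0<B^*<D(C)$. We first estimate the unit revenue of a deviating entrant $e$. Both lemmas hold for arbitrary pricing equilibria.

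**Lemma 1 (Small deviations).** *Suppose $e$ leases $\beta_n\ge\delta_n$ with $\beta_n\to0$, every other active entrant leases $\delta_n$, and $(B_0,M^n)\to(B^*,M^*)$, where $M^n$ includes $\beta_n$. Then $v_e\to C$, and*
$$-\frac{1-\varepsilon(C)}2\,\delta_n-o(\beta_n)\ \le\ D(v_e)-\theta(v_e)B_0-M^n\ \le\ \frac{\varepsilon(C)}2\,\delta_n+o(\beta_n).$$

*Proof.* Theorem 1 gives $v_0\to C$, and Proposition 1(b) gives $v_j\ge v_e\ge v_0$ for all entrants $j$. Fix a small $\tau>0$. The incumbent sells its whole lease at any price below $\min\{v_e,C+\tau\}$. Hence $v_e=v_0$ for large $n$. Write $a_n$ for this value.

Call a quantity *negligible* if it is $e^{-\Omega(1/\delta_n)}$ for fixed $\tau$. The coverage of $e$ is $o(1)$. By Hoeffding's inequality, a fixed deviation of $S_{-0}(p)$ from its mean has negligible probability.

For $p\in[a_n,p_m]$, put
$$\xi=1-S_{-0}(p)-x_0(p),\qquad \zeta=1-S_{-0}(p)-x_0(a_n)\ge\xi.$$
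We have $\min\{x_0,1-S_{-0}\}=x_0-\xi^-=1-S_{-0}-\xi^+$. So (7) implies
$$\mathbb E\xi^-\ge\frac{B_0(p-a_n)}{R(p)},\qquad \mathbb E\zeta^-\ge\frac{V_0}{R(a_n)}-\frac{V_0}{R(p)}, \tag{14}$$
and also $\mathbb ES_{-0}\ge1-V_0/R-\mathbb E\xi^+$. Substitute the last bound into
$$M^n=D(p_m)\,\mathbb ES_{-0}(p_m)+\int_{a_n}^{p_m}\mathbb ES_{-0}\,|D'|\,dp.$$
The calculation in (12) gives
$$D(a_n)-\theta(a_n)B_0-M^n\le\int_{a_n}^{p_m}\mathbb E\xi^+|D'|\,dp+D(p_m)\,\mathbb E\xi^+(p_m). \tag{15}$$

For the other direction, let $F_n$ be the incumbent's price distribution. By Appendix B, the entrants' total coverage has limiting mean below $1$. Applying (7) to $e$ thus gives $1-F_n(p)\le a_n/p$, up to a negligible term. Conditioning on whether $p_0\le p$, we obtain, up to a negligible term,
$$N(p)\le\frac{a_nV_0}{pR(p)}+\mathbb E\xi^++F_n(p)\,\mathbb E\zeta^+.$$
Total revenue equals $R(a_n)+\int_{a_n}^{p_m}NR'$ and is at least $a_n(B_0+M^n)$. Therefore, again up to a negligible term,
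$$M^n+\theta(a_n)B_0-D(a_n)\le\frac1{a_n}\int_{a_n}^{p_m}\big(\mathbb E\xi^++F_n\mathbb E\zeta^+\big)R'\,dp. \tag{16}$$

It remains to bound the right sides. At $C+\tau$, the mean of $\zeta$ has a negative limit, and $\zeta$ is nonincreasing in $p$. So all terms with $p\ge C+\tau$ are negligible.

For $p\le C+\tau$, put $h=\delta_n/D(C+\tau)$ and $\chi=B^*/D(C)$. For each active entrant $j\ne e$, let
$$Z_j=h-x_j(p_j)\mathbf 1\{p_j\le p\}\in[0,h].$$
If $\sum_j\mathbb EZ_j>\chi$, then for small $\tau$ and large $n$,
$$\mathbb E\xi>1+\chi-L/D(C+\tau)\ge\theta(C)\chi/2.$$
In that case $\mathbb E\xi^-$ is negligible, and by (14) so is $p-a_n$. We may discard these prices.

At the other prices we use the convex order [20]. A $[0,1]$-valued variable is dominated by the Bernoulli variable with the same mean, and hence by the Poisson variable with that mean. The order is preserved by independent sums, and adding an independent centered variable moves upward in it.

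Thus $\xi-\mathbb E\xi=\zeta-\mathbb E\zeta$ is dominated by a single centered variable $Z$ that does not depend on $p$. It is the sum of $h\operatorname{Poisson}(\chi/h)-\chi$ and an independent symmetric variable with values $\pm\beta_n/D(C+\tau)$. Its variance is $h\chi+O(\beta_n^2)$.

Put $f(m)=\mathbb E(Z+m)^+$ and $w(m)=\mathbb E(Z+m)^-$. Then $\mathbb E\xi^-\ge s>0$ implies $\mathbb E\xi^+\le f(w^{-1}(s))$, and the same holds for $\zeta$. With $Z'$ an independent copy of $Z$,
$$\int_0^\infty f(w^{-1}(s))\,ds=\int_{\mathbb R}f(m)\Pr(Z'+m<0)\,dm=\tfrac12\mathbb E\big[((Z-Z')^+)^2\big]=\tfrac12\operatorname{Var}Z.$$
The first bound in (14) now yields
$$\int_{a_n}^{C+\tau}\mathbb E\xi^+dp\le\frac{R(C+\tau)}{2B_0}\operatorname{Var}Z+o(\delta_n)=\frac{(C+\tau)\delta_n}{2D(C)}+o(\beta_n).$$

The second bound in (14) is at least a constant times $p-a_n$, uniformly for small $\tau$. So the corresponding integral for $\zeta$ is $O(\delta_n)+o(\beta_n)$. In (16) it is multiplied by at most $F_n(C+\tau)$, which tends to $\tau/(C+\tau)$.

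Insert these estimates into (15) and (16), and let $\tau\to0$ after $n\to\infty$. The identities $C|D'(C)|=\varepsilon(C)D(C)$ and $R'(C)=(1-\varepsilon(C))D(C)$ give the stated constants. ∎

**Lemma 2 (Large deviations).** *Suppose $B_0\to B^*$, the lease of $e$ tends to $\beta\in(0,\infty)$, and the other entrants have uniformly vanishing leases whose total tends to $M^*$. Then $\limsup v_e<C$.*

*Proof.* Suppose $\lim v_e\ge C$ along a subsequence. Then revenues are positive and prices are at most $p_m$. Pass to limits as in Appendix B. Let $b$ be the limit of the smallest unit revenue of a small entrant. By Proposition 1, $C\le b\le p_m$.

Relabel the two large operators $1$ and $2$, with limiting leases $k_i$ and limiting revenues $\pi_1\ge\pi_2>0$. Proposition 1(b) gives $\pi_i\le bk_i$. Every rival of the incumbent charges at least $C-o(1)$, so $\pi_1\ge CB^*$. We will show that
$$bM^*<R(b)-\theta(b)\pi_1. \tag{17}$$

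This suffices. The function $D(p)-CB^*\theta(p)/p$ equals $M^*$ at $C$. On $[C,p_m]$ its derivative is $-\varepsilon(p)(R(p)-CB^*)/p^2<0$. So its value at $b$ is at most $M^*$, which contradicts (17).

Write $\lambda=\pi_2/\pi_1$ and $\theta=\theta(b)$.

*Case $\lambda>\theta$.* The sum in Proposition 1(c) omits only one operator. It therefore includes a large operator $l$, whose term is $B_l/D(v_l)=V_l/R(v_l)$. In the limit,
$$M^*/D(b)+\pi_2/R(b)\le1,$$
which implies (17).

*Case $\lambda\le\theta$.* Bounding total revenue gives
$$\pi_1+\pi_2+bM^*\le R(b)+\int_b^{p_m}NR'\,dp. \tag{18}$$

Fix $p\in(b,p_m)$ that is not an atom of any limiting price measure. Let $X$ be the small entrants' limiting coverage, and put
$$r=1-X(p),\qquad t=p/b,\qquad \alpha_i=\pi_i/R(p),\qquad x_i=k_i/D(p)\ge t\alpha_i.$$
Let $A_1,A_2$ be the independent coverages of the large operators at $p$, so that $0\le A_i\le x_i$. Then $N=\mathbb E(r-A_1-A_2)^+$, and we may assume $r>0$.

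Apply (7) to the two large operators and to a small entrant with the lowest unit revenue:
$$\mathbb E\min\{x_i,(r-A_{3-i})^+\}\le\alpha_i,\qquad \Pr(A_1+A_2<r)\le1/t.$$
These imply $r\le x_2+\alpha_1$ and $N\le r/t$. Since $r(r-A_1-A_2)^+\le(r-A_1)^+(r-A_2)^+$, they also imply
$$N\le\frac{\alpha_1\alpha_2}r\max\{1,r/x_1\}\max\{1,r/x_2\}.$$
There are three possibilities.

- If $r\le\min_i x_i$, multiplying the two bounds on $N$ gives $N\le\sqrt{\alpha_1\alpha_2/t}$.
- If $r$ lies between $x_1$ and $x_2$, then $N\le\alpha_1/t$.
- If $r\ge\max_i x_i$, then $r\le x_2+\alpha_1$ gives $N\le\alpha_2/t+\alpha_1/t^2$.

In all three,
$$\frac{NR}{\pi_1}\le\frac1t+\Big(\frac1{t^2}-\frac{1-\lambda}t\Big)^++\Big(\sqrt{\frac\lambda t}-\frac1t\Big)^+.$$

Below $p_m$ we have $dR/R=\omega(t)\,dt/t$, where $\omega(t)=1-\bar\varepsilon(bt)\in[0,1]$ is nonincreasing. Integrate the three terms against $\omega(t)\,dt/t$ over $t\ge1$. The first gives $1-\theta$. The second gives at most $\lambda^2/2$. With $s=\lambda t$, the third gives
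$$\lambda\int_1^\infty(s^{-3/2}-s^{-2})\,\omega(s/\lambda)\,ds\le\lambda(1-\theta).$$
The last step uses $\omega(s/\lambda)\le\omega(s)$ and the fact that the density $s^{-3/2}-s^{-2}$ stochastically dominates $s^{-2}$. Hence
$$\int_b^{p_m}NR'\,dp\le\pi_1(1-\theta)+\pi_2(1-\theta+\lambda/2)<\pi_1(1-\theta)+\pi_2.$$
With (18), this proves (17). ∎

*Construction of the equilibrium.* Select a pricing equilibrium for every lease profile of Game 2. On profiles where all entrants lease $0$ or $\delta_n$, make the selection depend, up to relabeling, only on $B_0$ and the number of active entrants. By Proposition 1(b), active entrants then have equal revenues.

Restrict entrants temporarily to $\{0,\delta_n\}$. By [18], the resulting leasing game has an equilibrium in which all entrants enter with the same probability $q_n$. Theorem 2 applies and gives $n\delta_nq_n\to M^*$. Thus $0<q_n<1$ for large $n$. Entrants therefore earn zero, and one channel has expected unit revenue exactly $C$.

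Fix an entrant $e$. By Appendix C, every lease that the incumbent uses is within $o(1)$ of $B^*$. By the binomial Chernoff bound, the other entrants' total is within $\delta_n^{1/3}$ of its mean, except with probability $o(\delta_n)$. Call these profiles *typical*. On all profiles, unit revenues are at most $\max\{p_m,P(B_0)\}$, which is bounded.

Suppose that, for infinitely many $n$, a lease $\beta_n\ge2\delta_n$ gives $e$ a positive profit. Then $\beta_n\le R_m/C$, so we may assume that $\beta_n$ converges.

If the limit is positive, apply Lemma 2 to the typical profiles most favorable to $e$. Its expected unit revenue is eventually below $C$.

If the limit is zero, let $v$ and $v'$ be its unit revenues from $\delta_n$ and $\beta_n$ at the same typical profile. Put $\Psi=D-B_0\theta$. Lemma 1 gives, uniformly over typical profiles,
$$\Psi(v')-\Psi(v)\ge\beta_n-\tfrac32\delta_n-o(\beta_n)\ge\tfrac14\beta_n-o(\beta_n).$$
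The function $\Psi$ is decreasing and uniformly Lipschitz near $C$. Hence $v'\le v-\gamma\beta_n$ for some $\gamma>0$. The expected unit revenue is at most $C-\gamma\beta_n+o(\beta_n)<C$.

Both cases contradict profitability. The incumbent's choices were never restricted, so this is an equilibrium of Game 2. ∎

### E. Proof of Theorem 4

Let $I=L-\sum_iy_iD(p_i)$ be the idle bandwidth, and suppose $\mathbb EI\to0$ along a subsequence. We have $B_0\le R_m/C_0$ and $\mathbb EM^n\le R_m/C$. So we may assume that $(B_0,M^n)$ converges in distribution to independent finite variables $(B,M)$. Put $\Lambda=B+M$.

Some entrant earns at most $R_m/n$, and it could lease approximately any fixed $t>0$. Proposition 1(a) then gives $\mathbb EP(\Lambda+t)\le C$. Letting $t\to0$,
$$\mathbb EP(\Lambda)\le C. \tag{19}$$

When $L>0$, we have $D(p_i)\le L$ and $I=\sum_iy_i(L-D(p_i))$. The function $q\mapsto qP(q)$ is bounded and uniformly continuous. Hence total revenue minus $LP(L)$ tends to zero in mean. Given the leases, each operator earns at least $B_iP(L)$. The incumbent's and the entrants' expected revenues therefore tend to $\mathbb E[BP(\Lambda)]$ and $\mathbb E[MP(\Lambda)]$.

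Put $\varphi(m)=\mathbb EP(B+m)$. This function is nonincreasing, and it is strictly decreasing where positive. Entrants' profits are nonnegative, so Fatou's lemma and (19) give
$$\mathbb E[M\varphi(M)]\ge C\,\mathbb EM\ge\mathbb EM\;\mathbb E\varphi(M).$$
The covariance of $M$ and $\varphi(M)$ is negative unless $\varphi(M)$ is constant. Thus either $M=0$ almost surely or $\varphi(M)=C$ almost surely. In both cases $M$ is constant and $P(M)\ge C>C_0$.

For any $t\ge0$, the incumbent can secure $t(P(t+M)-C_0)$ in the limit. Its limiting profit is the expectation of this function at $t=B$. So $B$ almost surely maximizes it. The maximum is positive, and hence $B>0$ almost surely. By (19), $\Lambda>D(p_m)$ with positive probability.

Now fix leases with $L>D(p_m)$. A rival charging less than $p_m$ has coverage at most $y_j$ plus its idle bandwidth divided by $D(p_m)$. Also $y_0\ge(B_0-I)/L$. Therefore
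$$1-S_{-0}(p_m^-)\ge y_0-\frac I{D(p_m)}\ge\frac{B_0}L-\frac{2I}{D(p_m)}.$$
By (7) at $p_m$,
$$V_0\ge R_mB_0/L-2p_m\,\mathbb E[I\mid\text{leases}].$$
At all other leases, $V_0\ge B_0P(L)$. Since $R_m/L>P(L)$ whenever $L>D(p_m)$, the incumbent's limiting revenue strictly exceeds $\mathbb E[BP(\Lambda)]$. This is a contradiction. ∎
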